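\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Resolution thresholds for support recovery in diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alieva, Iyer, Novikov and Ryzhik showed that diffusion models can reach the data manifold in spite of a fixed relative score error $\delta$. We determine how far this extends when, at noise level $\tau$, the score may also be evaluated at a point displaced by $r(\tau)$. For the reverse SDE with $0<\delta<1$, a small multiple of $\tau$ is harmless for any compactly supported data, while a large multiple can trap the process away from a torus whose dimension depends on $\delta$. For $\delta=0$, the worst-case threshold over closed manifolds with non-degenerate densities is of order $\tau|\log\tau|$. A stable Euler--Maruyama scheme with geometric time steps is far more tolerant than the SDE. Its worst-case threshold over compactly supported data is an explicit, dimension-free multiple of $\sqrt{\tau\log|\log\tau|}$, and the constant is sharp. For $0<\delta<1$, the exponents $1$ and $1/2$ are critical on every closed manifold with a non-degenerate density, and time steps of order $\tau^p$, $1<p<2$, have critical exponent $p/2$. The lower bounds come from traps placed at critical points of the distance function, which lie on the cut-locus.
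\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Main results}

A diffusion model turns noise into a sample by following a learned score. The least one can ask of it is that the output lies on the support of the data. This paper finds how precisely \emph{in space} the score must be known for that to happen. The answer depends on the time step, and smaller steps require more precision.

Let $\rho_0$ be a probability measure on $\R^d$ with compact support $\cM$. For a noise level $\tau\in(0,T]$, set
\[
\rho_\tau=\rho_0*\mathcal N(0,2\tau I_d),\qquad s_\tau=\nabla\log\rho_\tau .
\]
Fix $\gamma>1$ and put $\sigma=\sqrt{2(\gamma-1)}$. The denoising SDE driven by an approximate score $\hat s$ is
\begin{equation}\label{e:sde}
dX_t=\gamma\hat s_{T-t}(X_t)\,dt+\sigma\,dB_t,\qquad 0\le t<T.
\end{equation}
We say that a sampler \emph{recovers the support} if, for every initial distribution, its distance to $\cM$ tends to zero almost surely. It is \emph{trapped} if, for every initial distribution, it converges with positive probability to a point outside $\cM$. By the \emph{manifold hypothesis} we mean that $\cM$ is a compact $C^2$ submanifold without boundary, of dimension $1\le m<d$, and that $\rho_0$ has a density on $\cM$ bounded above and away from zero.

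Alieva, Iyer, Novikov and Ryzhik~\cite{AINR} prove support recovery under the manifold hypothesis, assuming
\begin{equation}\label{e:rel}
|\hat s_\tau(x)-s_\tau(x)|\le\delta|s_\tau(x)|\qquad\text{for all }\tau\text{ and }x.
\end{equation}
They treat~\eqref{e:sde} for $\gamma\ge2$ and $\delta<1-1/\gamma$, and also its discretization with geometric time steps when $\cM$ is smooth.

Condition~\eqref{e:rel} permits large errors in size, but it is rigid about location. It forces $\hat s_\tau$ to vanish wherever $s_\tau$ does, so it can be destroyed simply by rounding the argument $x$. We therefore allow an error in the argument too. Let $0\le\delta<1$ and let $r\colon(0,T]\to[0,\infty)$ be bounded. A Borel field $\hat s$ is \emph{$(\delta,r)$-accurate} if there is a Borel map $(\tau,x)\mapsto x'$ such that
\begin{equation}\label{e:acc}
|x'-x|\le r(\tau)\qquad\text{and}\qquad|\hat s_\tau(x)-s_\tau(x')|\le\delta|s_\tau(x')|.
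\end{equation}
We call $r$ the \emph{resolution}. The case $r=0$ is~\eqref{e:rel}. All conditions on $r$ below are imposed only for small $\tau$.

Informally, our results are as follows.
\begin{enumerate}
\item The SDE requires a resolution of about $\tau$, the \emph{variance} of the noise. This is much smaller than the smoothing length $\sqrt\tau$.
\item With geometric time steps, a resolution slightly worse than $\sqrt\tau$ suffices. We find the worst-case threshold with its exact constant.
\item When $\delta>0$, this gap is present on every closed manifold. In high ambient dimension, one score can make the SDE fail with probability close to one while the discrete scheme succeeds almost surely.
\end{enumerate}

\subsubsection{Thresholds in continuous time}

Under~\eqref{e:acc}, the drift in~\eqref{e:sde} has linear growth, uniformly on compact subintervals of $[0,T)$. Hence~\eqref{e:sde} has a unique strong solution (by~\cite{Ver} and localization). By Girsanov's theorem, the law of $X_t$ is equivalent to Lebesgue measure for $0<t<T$. We write $\mathbb T^k=(S^1)^k\subset\R^{2k}$ for the product of $k$ unit circles.

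\begin{theorem}\label{t:cts}
Let $\gamma>1$ and $0<\delta<1$.
\begin{enumerate}
\item There is $c=c(\gamma,\delta)>0$ such that if $\cM$ is any compact set of diameter at most $D$ and $r(\tau)\le c\tau/D$, then~\eqref{e:sde} recovers the support for every $(\delta,r)$-accurate score.
\item Let $\rho_0$ be uniform on $\mathbb T^k$, with $k\ge16/\delta^2$. There are $C<\infty$ and a $(\delta,C\tau)$-accurate score for which~\eqref{e:sde} is trapped.
\item For every $\rho_0$ satisfying the manifold hypothesis, there are $C<\infty$ and a $(\delta,C\tau|\log\tau|)$-accurate score for which~\eqref{e:sde} is trapped.
\end{enumerate}
\end{theorem}

Thus the worst-case threshold is of order $\tau$ for every $\delta\in(0,1)$. The torus example uses both errors in~\eqref{e:acc} together. Without the relative error, the threshold changes by exactly one logarithm.

\begin{theorem}\label{t:zero}
Let $\gamma>1$ and $\delta=0$.
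\begin{enumerate}
\item If $\rho_0$ satisfies the manifold hypothesis and $r(\tau)=o(\tau|\log\tau|)$, then~\eqref{e:sde} recovers the support for every $(0,r)$-accurate score.
\item If $\rho_0$ is uniform on the unit circle in $\R^2$, there are $C<\infty$ and a $(0,C\tau|\log\tau|)$-accurate score for which~\eqref{e:sde} is trapped.
\end{enumerate}
\end{theorem}

\subsubsection{Thresholds in discrete time}

Fix $1\le p<2$ and $0<h<T^{1-p}$, and define
\[
\tau_0=T,\qquad\tau_{n+1}=\tau_n-h\tau_n^p,\qquad v_{n+1}=\sigma\sqrt{h\tau_n^p}.
\]
With independent standard Gaussian vectors $\xi_n$, the Euler--Maruyama scheme is
\begin{equation}\label{e:em}
X_{n+1}=X_n+\gamma h\tau_n^p\,\hat s_{\tau_n}(X_n)+v_{n+1}\xi_{n+1}.
\end{equation}
For $p=1$ and $h=1-\alpha$ we have $\tau_n=T\alpha^n$, and~\eqref{e:em} is the scheme of~\cite{AINR}. We call the scheme \emph{stable} if $p>1$, or if $p=1$ and $\gamma h(1+\delta)<4$. The latter is equivalent to the condition $\tilde\beta<1$ in~\cite[Theorem 3.1]{AINR}, and always holds when $\gamma\le2$. For large $n$, set
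\begin{equation}\label{e:rstar}
r_n^*=v_n\sqrt{2\log|\log\tau_n|}.
\end{equation}
For geometric steps this is
\[
r_n^*=2\sqrt{(\gamma-1)(\alpha^{-1}-1)\,\tau_n\log|\log\tau_n|}.
\]

\begin{theorem}\label{t:disc}
Let $\gamma>1$, $0\le\delta<1$ and $1\le p<2$, and suppose the scheme is stable.
\begin{enumerate}
\item If $\limsup r(\tau_n)/r_n^*<1$, then~\eqref{e:em} recovers the support for every compactly supported $\rho_0$ and every $(\delta,r)$-accurate score.
\item Let $p=1$ and let $\rho_0$ be uniform on $\mathbb T^k$, for any $k\ge1$. If $\liminf r(\tau_n)/r_n^*>1$, there is a $(0,r)$-accurate score for which~\eqref{e:em} is trapped.
\item Let $\delta>0$. For every $\rho_0$ satisfying the manifold hypothesis, there are $C<\infty$ and a $(\delta,C\sqrt{\tau^p|\log\tau|})$-accurate score for which~\eqref{e:em} is trapped.
\end{enumerate}
\end{theorem}

For $p=1$, the first two assertions identify the worst-case threshold together with its constant. This constant does not depend on the dimension or on $\delta$. On manifolds the convergence below the threshold remains exponentially fast (Remark~\ref{r:rate}).

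\subsubsection{The gap between the two models}

The following is immediate from Theorems~\ref{t:cts} and~\ref{t:disc}.

\begin{corollary}
Let $\rho_0$ satisfy the manifold hypothesis, let $0<\delta<1$, and let $r(\tau)=\tau^a$ with $a>0$. The SDE recovers the support for all $(\delta,r)$-accurate scores if $a>1$, and does not if $a<1$. A stable scheme~\eqref{e:em} does so if and only if $a\ge p/2$.
\end{corollary}

The failure of the SDE need not be a rare event, even with perfect initialization.

\begin{proposition}\label{p:high}
Let $\rho_0$ satisfy the manifold hypothesis in $\R^d$, and let $\delta,\eps\in(0,1)$. Regard $\rho_0$ as a measure on $\R^d\times\{0\}\subset\R^{d+n}$. For all large $n$ there is a $(\delta,C\tau|\log\tau|)$-accurate score on $\R^{d+n}$, with $C$ independent of $n$ and $\eps$, such that:
\begin{enumerate}
\item the SDE with $X_0\sim\rho_T$ converges to a point outside $\cM$ with probability at least $1-\eps$;
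\item every stable scheme~\eqref{e:em} recovers the support.
\end{enumerate}
\end{proposition}

The reason for the gap is found at the cut-locus, the set of points with more than one nearest point on $\cM$. Across it, the score typically changes by order $1/\tau$ within a layer of width $\tau$. Evaluating the score on the wrong side of this layer turns repulsion into attraction, and creates a barrier of height about $r/\tau$. The SDE must climb this barrier, and has about $1/\tau$ attempts each time $\tau$ halves. The discrete scheme can instead jump over it with a single Gaussian increment larger than $r$.

\begin{remark}
Our examples are adversarial, and we make no claim that training produces them. For an individual manifold the theorems give the critical exponent, but leave a logarithmic gap. The same is true of the worst case when $1<p<2$.
\end{remark}

\subsection{Literature overview}

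\subsubsection{Score errors in diffusion models}

The sampler~\eqref{e:sde} comes from the time reversal of diffusions~\cite{And,Song}. Its output distribution is controlled under small score errors in, for example,~\cite{CCL,DB}. For the support alone, Pidstrigach~\cite{Pid} allows errors satisfying an exponential integrability condition. Li, Shen, Hsieh and He~\cite{LSHH} identify $o(1/\tau)$ as an absolute accuracy under which the stationary distributions associated with a score concentrate on the manifold. For finitely supported data, Liao~\cite{Liao} studies singular additive errors, and shows that no bound of the form $\kappa/\tau$ guarantees almost sure convergence to the data. Permenter and Yuan~\cite{PY} analyze deterministic samplers whose denoiser is within a relative error of the nearest-point projection.

\subsubsection{Comparison to closely related work}

The closest work is~\cite{AINR}, which supplies the setting and the case $r=0$. Our function $W_\tau$ below is, up to normalization, the logarithm of their Lyapunov function. In their analysis the cut-locus is the main difficulty in discrete time, and plays no role in continuous time. With finite resolution, it is the SDE that the cut-locus obstructs most. Their discrete proof rests on a semialgebraic estimate for tubes around the cut-locus of a smooth manifold. We use convexity instead, so Theorem~\ref{t:disc}(1) needs no regularity of the support.

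Several other mechanisms of failure are known. Averaging or smoothing the score leads to barycenters or interpolations of data points~\cite{SBS,Chen}; such averages need not satisfy~\eqref{e:acc}. Ashiq et al.~\cite{Ashiq} show that, for Gaussian mixtures, noise helps a sampler leave the midpoint between two modes. Zhou~\cite{Zhou} separates the SDE from its discretization in the direction opposite to ours, using a score for which the SDE is stable but the moments of the Euler scheme diverge. We know of no earlier resolution thresholds for diffusion models.

The qualitative phenomenon has a precedent in control theory. A discontinuous feedback can be defeated by arbitrarily small measurement errors~\cite{LS}, and Sontag~\cite{Son} restores robustness by sampling slowly enough. Our theorems are a quantitative stochastic counterpart of this idea. The proofs also borrow the notion of a critical point of a distance function~\cite{Gro}, the perturbation argument of Br{\o}ndsted and Rockafellar~\cite{BR}, the monotonicity of mean-shift iterations~\cite{CM}, and the contraction and energy convexity of convex gradient flows~\cite{Bre}. We prove the versions that we need.

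\subsection*{Plan of this paper}

Section~\ref{s:cts} contains the proofs of Theorem~\ref{t:cts}, Theorem~\ref{t:zero}(2) and Proposition~\ref{p:high}. Theorem~\ref{t:disc} is proved in Section~\ref{s:disc}, and Theorem~\ref{t:zero}(1) in Section~\ref{s:zero}. Four lemmas used along the way are proved in Sections~\ref{s:W}--\ref{s:crit}.

\section{Thresholds in continuous time}\label{s:cts}

\subsection{Support recovery below the threshold}

We measure the distance to the support by
\[
W_\tau(x)=-4\tau\log\int e^{-|x-y|^2/(4\tau)}\,\rho_0(dy).
\]
Let $\pi_{\tau,x}$ be the probability measure proportional to $e^{-|x-y|^2/(4\tau)}\rho_0(dy)$. Denote its mean by $\zeta_\tau(x)$ and its covariance by $\Sigma_\tau(x)$, and set
\[
b_\tau(x)=2\tau s_\tau(x)=\zeta_\tau(x)-x,\qquad\hat b_\tau=2\tau\hat s_\tau,
\]
\[
Q_\tau(x)=\int|x-y|^2\,\pi_{\tau,x}(dy)=|b_\tau(x)|^2+\tr\Sigma_\tau(x).
\]
Both $b_\tau$ and $\hat b_\tau$ are bounded on bounded sets, uniformly in $\tau$.

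\begin{lemma}\label{l:W}
We have $\dist(\cdot,\cM)^2\le Q_\tau\le W_\tau$, and
\begin{equation}\label{e:id}
\nabla W_\tau=-2b_\tau,\qquad D\zeta_\tau=\frac{\Sigma_\tau}{2\tau},\qquad\partial_\tau W_\tau=\frac{W_\tau-Q_\tau}{\tau}.
\end{equation}
The function $\sqrt{W_\tau}$ is $1$-Lipschitz, and decreases to $\dist(\cdot,\cM)$ locally uniformly as $\tau\downarrow0$. For all $x,y\in\R^d$,
\begin{equation}\label{e:conc}
W_\tau(y)-W_\tau(x)\le-2b_\tau(x)\cdot(y-x)+|y-x|^2=|y-\zeta_\tau(x)|^2-|b_\tau(x)|^2.
\end{equation}
Under the manifold hypothesis, on each bounded set and for small $\tau$,
\begin{equation}\label{e:Wup}
W_\tau\le\dist(\cdot,\cM)^2+C\tau|\log\tau|.
\end{equation}
\end{lemma}

The proof is given in Section~\ref{s:W}.

\begin{proof}[Proof of the first assertion in Theorem~\ref{t:cts}]
Let $\mu=\frac12\min\{1,\gamma-1,\gamma(1-\delta)\}$ and $c=\mu/(3\gamma)$. We take $\tau=T-t$ small and drop the subscript.

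If $|x''-x|\le r$, the density of $\pi_{\tau,x''}$ with respect to $\pi_{\tau,x}$ is at most $e^{rD/(2\tau)}\le2$. Hence $\tr\Sigma(x'')\le2\tr\Sigma(x)$. Integrating $D\zeta$ from $x$ to $x'$ and using $\tr\Sigma\le D^2$, we get
\[
|\zeta(x')-\zeta(x)|\le\frac r\tau\tr\Sigma(x)\le c\sqrt{Q(x)}.
\]
By~\eqref{e:acc}, at the point $x$ we therefore have $|\hat b-b|\le\delta|b|+2c\sqrt Q+2r$. Since $|b|\le\sqrt Q$,
\[
\hat b\cdot b\ge(1-\delta)|b|^2-3cQ-r^2/c.
\]
By It\^o's formula and~\eqref{e:id}, the drift of $W_{T-t}(X_t)$ is
\[
-\frac{W-Q}\tau-\frac{\gamma\,\hat b\cdot b}\tau+(\gamma-1)\Big(2d-\frac{\tr\Sigma}\tau\Big)
\le-\frac{W-Q}{\tau}-\frac{\mu Q}\tau+C\le-\frac{\mu W}\tau+C.
\]
Thus $\tau^{-\mu}W_\tau(X_t)+C\tau^{1-\mu}/(1-\mu)$ is a nonnegative local supermartingale for $t$ near $T$, and is almost surely bounded. It follows that $\dist(X_t,\cM)^2=O((T-t)^\mu)$ almost surely.
\end{proof}

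\subsection{Construction of the traps}

We need two more lemmas. The first says that an inward drift across a region of size $\tau|\log\tau|$ holds the SDE until the final time.

\begin{lemma}\label{l:trap}
Let $V\colon\R^d\to[0,\infty)$ be smooth, with $|\nabla V|\le1$, $\Delta V\le\Lambda$ and $\liminf_{|z|\to\infty}V(z)/|z|>0$. Fix $x_0\in\R^d$, $\eta>0$ and $L\ge4(\Lambda+1)/\eta$, and write $z=(x-x_0)/(L\tau)$. Suppose that $\hat s$ satisfies~\eqref{e:acc} and that, for small $\tau$,
\begin{equation}\label{e:inward}
\hat b_\tau(x)\cdot\nabla V(z)\le-\eta\qquad\text{whenever }1\le V(z)\le2|\log\tau|.
\end{equation}
Then for all small $\bar\tau$, the solution of~\eqref{e:sde} started in $B(x_0,\bar\tau)$ at time $T-\bar\tau$ converges to $x_0$ with probability at least $1-C\bar\tau$. In particular, if $x_0\notin\cM$ the SDE is trapped.
\end{lemma}

The second lemma finds a place for the trap on any closed manifold. Let $\Gamma(x)$ be the set of points of $\cM$ nearest to $x$.

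\begin{lemma}\label{l:crit}
Under the manifold hypothesis there is $x_0\notin\cM$ with $x_0\in\conv\Gamma(x_0)$. Moreover, for small $\tau$, every $\ell\in(0,1]$ and every $q\in\conv\Gamma(x_0)-x_0$, there is a point $x'$, depending continuously on $(\tau,\ell,q)$, such that
\begin{equation}\label{e:attain}
|x'-x_0|\le\ell,\qquad|b_\tau(x')-q|\le\ell+\frac{C\tau|\log\tau|}{\ell}.
\end{equation}
\end{lemma}

These lemmas are proved in Sections~\ref{s:trap} and~\ref{s:crit}. On the circle we can be more explicit. For the uniform measure on $S^1$,
\[
\zeta_\tau(x)=g\Big(\frac{|x|}{2\tau}\Big)\frac{x}{|x|},\qquad
g(u)=\frac{\int_0^{2\pi}\cos\varphi\,e^{u\cos\varphi}\,d\varphi}{\int_0^{2\pi}e^{u\cos\varphi}\,d\varphi}.
\]
The function $g$ increases continuously from $0$ to $1$ on $[0,\infty)$. Fix $\ell_0$ with $g(\ell_0/2)\ge3/4$. For small $\tau$ we then have
\begin{equation}\label{e:circ1}
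\tfrac12\le|b_\tau(x)|\le1\qquad\text{if }\ell_0\tau\le|x|\le\tfrac14,
\end{equation}
and, by the intermediate value theorem,
\begin{equation}\label{e:circ2}
\text{every $q\in\R^2$ with $|q|\le\tfrac12$ equals $b_\tau(x')$ for some $|x'|\le\ell_0\tau$.}
\end{equation}
Taking the shortest such $x'$ in the direction of $q$ gives a Borel choice. On $\mathbb T^k$, the map $b_\tau$ acts in this way on each of the $k$ planar coordinates.

In every construction below, $\hat s=s$ and $x'=x$ wherever nothing else is specified.

\begin{proof}[Proof of Theorem~\ref{t:cts}(3) and Theorem~\ref{t:zero}(2)]
Take $V(z)=\sqrt{1+|z|^2}-1$ and $\Lambda=d$, and put $e=(x-x_0)/|x-x_0|$. On $\{V\ge1\}$ the gradient of $V$ is radial and has length at least $1/2$. So~\eqref{e:inward} holds if, for small $\tau$,
\begin{equation}\label{e:radial}
\hat b_\tau(x)\cdot e\le-2\eta\qquad\text{for }0<|x-x_0|\le3L\tau|\log\tau|.
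\end{equation}

For the circle, let $x_0=0$ and $\eta=1/4$. In the region of~\eqref{e:radial}, use~\eqref{e:circ2} to choose $x'$ with $b_\tau(x')=-e/2$, and set $\hat b_\tau(x)=b_\tau(x')$. This score is $(0,C\tau|\log\tau|)$-accurate, and Lemma~\ref{l:trap} applies.

For a general manifold, take $x_0$ from Lemma~\ref{l:crit}, and set $a=\dist(x_0,\cM)$ and $\eta=\delta a/4$. Write $x_0$ as a convex combination of finitely many points $y_j\in\Gamma(x_0)$. Given $x$ as in~\eqref{e:radial}, let $q$ be the first of the vectors $y_j-x_0$ with $q\cdot e\le0$. Apply~\eqref{e:attain} with $\ell=A\tau|\log\tau|$. If $A$ is large and $\tau$ is small, then $|b_\tau(x')-q|\le\delta a/4$. Set
\[
\hat b_\tau(x)=b_\tau(x')-\delta|b_\tau(x')|\,e.
\]
Since $|q|=a$, we have $\hat b_\tau(x)\cdot e\le\delta a/4-3\delta a/4=-2\eta$. Also $|x'-x|\le(A+3L)\tau|\log\tau|$. Lemma~\ref{l:trap} finishes the proof.
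\end{proof}

A resolution of order $\tau$ creates only a barrier of bounded height, so a single coordinate of the torus will escape from the origin again and again. The other coordinates, however, keep $|s_\tau(x')|$ large. The relative error can then be spent on bringing the escaped coordinates back, in a fixed order of priority.

\begin{proof}[Proof of the second assertion in Theorem~\ref{t:cts}]
Choose a smooth function $f$ with $f=0$ on $[0,1]$, $f'=1$ on $[2,\infty)$ and $0\le f''\le2$. Set
\[
V(z)=\sum_{i=1}^k3^{-i}f(|z_i|),\qquad z=(z_1,\dots,z_k)\in(\R^2)^k.
\]
This function satisfies the assumptions of Lemma~\ref{l:trap} with $\Lambda=2$. Take $x_0=0$, $\eta=3^{-k}/2$ and $L=\max\{\ell_0,12/\eta\}$.

Let $\tau$ be small and $V(z)\le2|\log\tau|$, so that $|x|\le1/4$. Put $e_i=x_i/|x_i|$, with a fixed unit vector if $x_i=0$. Call the index $i$ \emph{held} if $|z_i|\le2$, and \emph{free} otherwise. For a held index, use~\eqref{e:circ2} to choose $x_i'$ so that the $i$-th component of $b_\tau(x')$ is $-e_i/2$. For a free index, put $x_i'=x_i$. Then
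\[
|x'-x|\le\sqrt k\,(2L+\ell_0)\tau.
\]
By~\eqref{e:circ1}, each component of $b_\tau(x')$ has length between $1/2$ and $1$. Hence $\delta|b_\tau(x')|\ge\delta\sqrt k/2\ge2$.

If no index is free, set $\hat b_\tau(x)=b_\tau(x')$. Otherwise let $j$ be the first free index, and obtain $\hat b_\tau(x)$ by subtracting $2e_j$ from the $j$-th component of $b_\tau(x')$. This score is $(\delta,C\tau)$-accurate.

If $V(z)\ge1$, some index is free, because $f(2)\le1$. Held indices make a nonpositive contribution to $\hat b_\tau\cdot\nabla V$. Therefore
\[
\hat b_\tau(x)\cdot\nabla V(z)\le3^{-j}(1-2)+\sum_{i>j}3^{-i}\le-\tfrac12\,3^{-j}\le-\eta,
\]
and Lemma~\ref{l:trap} applies.
\end{proof}

\begin{remark}
These three scores can be made smooth. Write $\hat s_\tau(x)=(I+E)s_\tau(x+r(\tau)u)$, where $E$ and $u$ are Borel functions of $(\tau,x)$ with $\|E\|\le\delta$ and $|u|\le1$, supported near $(0,x_0)$. These constraints are convex, so they survive mollification and a dyadic partition of unity in $\tau$. Since $X_t$ has a density, dominated convergence lets us choose the mollification scales so that the new field $\tilde s$ satisfies $\mathbb E\int_0^T|\tilde s_{T-t}-\hat s_{T-t}|^2(X_t)\,dt<\infty$. By Girsanov's theorem the old path law is then absolutely continuous with respect to the new one, and the trap persists.
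\end{remark}

\subsection{Failure with high probability}

\begin{proof}[Proof of Proposition~\ref{p:high}]
At $(x,y)\in\R^d\times\R^n$ the true score is $(s_\tau(x),-y/(2\tau))$. We leave the second component unchanged. Take $x_0$ and the score from the proof of Theorem~\ref{t:cts}(3), and fix $\bar\tau$ so that the failure probability in Lemma~\ref{l:trap} is at most $\eps/4$. For $\tau\le\bar\tau$, use that score as the first component. For $\tau>\bar\tau$, use $-A(x-x_0)$ whenever
\begin{equation}\label{e:budget}
|A(x-x_0)+s_\tau(x)|\le\delta|y|/(2\tau),
\end{equation}
and $s_\tau(x)$ otherwise. The resulting score has the stated accuracy, and the second assertion follows from Theorem~\ref{t:disc}(1).

Let $U$ solve $dU=-\gamma A(U-x_0)\,dt+\sigma\,dB$ in $\R^d$, with the same initial value and noise as the first component of $X$. Choose $A$ so that $U_{T-\bar\tau}\in B(x_0,\bar\tau)$ with probability at least $1-\eps/4$. Then choose $K$ so that, with probability at least $1-\eps/4$, the left side of~\eqref{e:budget} stays below $K$ along $U$ on $[0,T-\bar\tau]$. Neither choice depends on $n$.

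The coordinates of the second component $Y$ of $X$ are independent and identically distributed. Each has a positive probability of staying above $1$ on $[0,T-\bar\tau]$. By the law of large numbers, for large $n$ we have $|Y_t|>2TK/\delta$ on this whole interval with probability at least $1-\eps/4$. On the intersection of these three events, pathwise uniqueness gives $X=(U,Y)$ up to time $T-\bar\tau$. Lemma~\ref{l:trap} applies to the first component from then on. Since $Y_t\to0$ almost surely as $t\to T$, we obtain $X_t\to(x_0,0)$ with probability at least $1-\eps$.
\end{proof}

\section{Thresholds for the discrete algorithm}\label{s:disc}

With $\kappa_n=\gamma h\tau_n^{p-1}/2$, the scheme reads
\[
X_{n+1}=X_n+\kappa_n\hat b_{\tau_n}(X_n)+v_{n+1}\xi_{n+1}.
\]
For $p=1$, $\kappa_n$ is constant and $|\log\tau_n|\asymp n$. For $1<p<2$, we have $\tau_n\asymp n^{-1/(p-1)}$, $\kappa_n\asymp1/n$ and $v_n\asymp n^{-p/(2p-2)}$. In both cases,
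\begin{equation}\label{e:sums}
\sum r_n^*<\infty,\qquad\sum\frac{\kappa_n}{|\log\tau_n|}=\infty,\qquad\tau_n=o(v_n),\qquad v_n=o(r_n^*),
\end{equation}
where the sums run over large $n$. Stability gives $c>0$ such that, for large $n$,
\begin{equation}\label{e:beta}
\beta_n:=|1-\kappa_n|+\delta\kappa_n\le1-c\kappa_n.
\end{equation}

\subsection{Support recovery below the threshold}

The sharp constant comes from the next lemma. Near any point off the support, the score is large throughout a cone that is almost a half-space.

\begin{lemma}\label{l:cone}
For $\theta\in(0,1)$ there are $N=N(d,\theta)>0$ and a Borel unit vector field $e(\tau,w)$ with the following property. If $\dist(w,\cM)\ge a>0$, $z\cdot e(\tau,w)\ge\theta|z|$ and $|z|\ge N\tau/a$, then
\[
W_\tau(w)-W_\tau(w+z)\ge\frac{a\theta}2|z|-|z|^2
\qquad\text{and}\qquad
|b_\tau(w+z)|\ge\frac{a\theta}4-|z|.
\]
\end{lemma}

We postpone the proof to Section~\ref{s:W}.

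\begin{proof}[Proof of the first assertion in Theorem~\ref{t:disc}]
Let $X_n'$ be the point associated with $X_n$ in~\eqref{e:acc}. Write $b_n=b_{\tau_n}(X_n')$ and $w_n=W_{\tau_n}(X_n')^{1/2}$.

\textbf{Step 1. An energy bound.}
Put $y_n=X_n'+\kappa_n\hat b_{\tau_n}(X_n)$. By~\eqref{e:acc},
\begin{equation}\label{e:contract}
|y_n-\zeta_{\tau_n}(X_n')|=|\kappa_n\hat b_{\tau_n}(X_n)-b_n|\le\beta_n|b_n|.
\end{equation}
So~\eqref{e:conc} and~\eqref{e:beta} give $W_{\tau_n}(y_n)\le w_n^2-c\kappa_n|b_n|^2$ for large $n$. Moreover,
\[
|X_{n+1}'-y_n|\le\eps_n:=r(\tau_n)+r(\tau_{n+1})+v_{n+1}|\xi_{n+1}|,
\]
and $\sum\eps_n<\infty$ almost surely by~\eqref{e:sums}. As $\sqrt{W_\tau}$ is $1$-Lipschitz and monotone in $\tau$,
\[
w_{n+1}\le\big(w_n^2-c\kappa_n|b_n|^2\big)^{1/2}+\eps_n.
\]
Hence $w_n$ converges almost surely to a finite limit $w_\infty$. With $K=1+\sup w_n$, the right side is at most $w_n-c\kappa_n|b_n|^2/(2K)+\eps_n$. Summing gives
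\begin{equation}\label{e:energy}
\sum\kappa_n|b_n|^2<\infty\qquad\text{almost surely.}
\end{equation}
By Lemma~\ref{l:W}, the sequence $X_n$ is bounded and $\dist(X_n,\cM)\to w_\infty$.

\textbf{Step 2. The limit is zero.}
Fix $a>0$, and choose $\theta\in(0,1/4)$ so that $r(\tau_n)\le(1-4\theta)r_n^*$ for large $n$. The point $Y_n=X_n-v_n\xi_n$ is determined by the first $n-1$ steps, and so is the vector $e_n=e(\tau_n,Y_n)$ of Lemma~\ref{l:cone}. Let $\chi_n=r_n^*/v_n$ and
\[
E_n=\big\{|\xi_n-(1-\theta)\chi_ne_n|\le1\big\}.
\]
By rotation invariance, the conditional probability of $E_n$ given the past is a constant. Thus these events are independent. For large $n$,
\[
\P(E_n)\ge c_d\,e^{-((1-\theta)\chi_n+1)^2/2}\ge e^{-\chi_n^2/2}=\frac1{|\log\tau_n|}.
\]
The variables $\kappa_n\mathbf 1_{E_n}$ are independent, nonnegative and bounded, and by~\eqref{e:sums} their means are not summable. Hence $\sum\kappa_n\mathbf 1_{E_n}=\infty$ almost surely.

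On $E_n$, for large $n$, the vector $z=X_n'-Y_n$ satisfies
\[
z\cdot e_n\ge3\theta r_n^*-v_n\ge2\theta r_n^*,\qquad|z|\le2r_n^*.
\]
In particular $z\cdot e_n\ge\theta|z|$ and $|z|\ge N\tau_n/a$. If $w_\infty>a$, then $\dist(Y_n,\cM)\ge a$ for large $n$, and Lemma~\ref{l:cone} gives $|b_n|\ge a\theta/8$ on $E_n$. This contradicts~\eqref{e:energy}. Therefore $\P(w_\infty>a)=0$ for every $a>0$.
\end{proof}

\begin{remark}\label{r:rate}
Suppose also that $p=1$ and that the manifold hypothesis holds, and write $\beta=\beta_n$. If $x$ is within half the reach of $\cM$ and $x^*$ is its projection, then $|x-y|^2\ge|x-x^*|^2+\frac12|y-x^*|^2$ for $y\in\cM$ \cite[Theorem 4.8(7)]{Fed}. Integrating against $\pi_{\tau,x}$ and using Lemma~\ref{l:W} gives $|\zeta_\tau(x)-x^*|^2\le C\tau|\log\tau|$. By~\eqref{e:contract}, for large $n$,
\[
\dist(X_{n+1}',\cM)\le\beta\dist(X_n',\cM)+C\sqrt{\tau_n|\log\tau_n|}+\eps_n.
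\]
Thus $\dist(X_n,\cM)=O(\lambda^n)$ almost surely for every $\lambda>\max\{\beta,\alpha^{1/2}\}$. The corresponding bound in~\cite{AINR}, for $r=0$, has $\alpha^{1/4}$ in place of $\alpha^{1/2}$.
\end{remark}

\subsection{Sharpness of the constant}

\begin{proof}[Proof of the second assertion in Theorem~\ref{t:disc}]
Choose $\theta>0$ so that $r(\tau_n)\ge(1+2\theta)r_n^*$ for large $n$. Let $n\ge n_0$, with $n_0$ large, and let $|x|\le(1+\theta)r_n^*$. By~\eqref{e:circ2} there is $x'$ with
\[
b_{\tau_n}(x')=-x/\kappa_n,\qquad|x'|\le\sqrt k\,\ell_0\tau_n\le\theta r_n^*.
\]
Set $\hat b_{\tau_n}(x)=b_{\tau_n}(x')$. This score is $(0,r)$-accurate.

If $|X_n|\le(1+\theta)r_n^*$, then $X_{n+1}=v_{n+1}\xi_{n+1}$. The probabilities
\[
\P\big(|\xi_n|>(1+\theta)\chi_n\big)\le Ce^{-(1+\theta)\chi_n^2/2}=C|\log\tau_n|^{-1-\theta}
\]
are summable. Since $X_{n_0}$ has a positive density, with positive probability $|X_n|\le(1+\theta)r_n^*$ for all $n\ge n_0$. On this event $X_n\to0\notin\mathbb T^k$.
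\end{proof}

\subsection{A discrete trap on every manifold}

At a general critical point, Lemma~\ref{l:crit} may let us prescribe the score only along one line. We make the iterates jump back and forth along this line, and use the relative error to cancel the transverse displacement.

\begin{proof}[Proof of the third assertion in Theorem~\ref{t:disc}]
Translate so that the point in Lemma~\ref{l:crit} is $x_0=0$. Since $0\in\conv\Gamma(0)$ but $0\notin\Gamma(0)$, this convex hull contains a segment $[-c_0e,c_0e]$, with $|e|=1$ and $c_0>0$. Let
\[
\omega_n=\sqrt{\tau_n^p|\log\tau_n|},\qquad R_n=K\omega_n.
\]
For large $n$ we have $R_{n+1}\ge\nu R_n$ with a fixed $\nu>0$. Also $R_n/\kappa_n\to0$, because $p<2$. For $q$ in the segment, apply~\eqref{e:attain} with $\ell=\omega_n$. Since $\kappa_n\tau_n=\gamma h\tau_n^p/2$, we obtain, for $K$ large,
\begin{equation}\label{e:attain2}
|x'|\le\omega_n,\qquad\kappa_n|b_{\tau_n}(x')-q|\le C\omega_n\le R_n.
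\end{equation}
As $\P(v_n|\xi_n|>R_n)\le C\tau_n^{cK^2}$, we may also assume that these probabilities are summable.

Put $A=1+2/\delta$ and $A'=1+A/\nu$, and define the cylinders
\[
\mathcal C_n=\{ue+x^\perp:\ |u|\le A'R_n,\ x^\perp\perp e,\ |x^\perp|\le R_n\}.
\]
Given $x=ue+x^\perp\in\mathcal C_n$, let $y=-AR_ne$ if $u\ge0$, and $y=AR_ne$ otherwise. The vector $q=(y-ue)/\kappa_n$ satisfies $AR_n\le\kappa_n|q|\le(A+A')R_n$, so it lies in the segment for large $n$. Take $x'$ as in~\eqref{e:attain2}, and set
\[
\hat b_{\tau_n}(x)=(y-x)/\kappa_n=q-x^\perp/\kappa_n.
\]
Then $|x'-x|\le C\omega_n$, and
\[
\kappa_n|\hat b_{\tau_n}(x)-b_{\tau_n}(x')|\le2R_n=\delta(A-1)R_n\le\delta\kappa_n|b_{\tau_n}(x')|.
\]
So the score has the stated accuracy.

If $X_n\in\mathcal C_n$, then $X_{n+1}=y+v_{n+1}\xi_{n+1}$. This point lies in $\mathcal C_{n+1}$ whenever $v_{n+1}|\xi_{n+1}|\le R_{n+1}$. As in the previous proof, with positive probability $X_n\in\mathcal C_n$ for all large $n$, and then $X_n\to0\notin\cM$.
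\end{proof}

\section{Escape without relative error: the proof of Theorem~\ref{t:zero}(1)}\label{s:zero}

When $r=o(\tau|\log\tau|)$, the noise repeatedly produces displacements much larger than $r$. We must show that, unlike in the torus example, the process is not recaptured afterwards. The reason is that $W_\tau$ is semiconcave, so descent along its gradient can slow down only at a bounded rate. The next lemma is a stable form of this fact.

\begin{lemma}\label{l:flow}
Let $\cM\subset B(0,R_0)$, $0<\lambda\le1$ and $\eps>0$. Let $x\colon[0,\lambda]\to B(0,R_0)$ be Lipschitz. Suppose that for almost every $u$ and all $y\in B(0,6R_0)$,
\begin{equation}\label{e:approx}
W_\tau(y)\le W_\tau(x(u))-2\dot x(u)\cdot(y-x(u))+|y-x(u)|^2+\eps.
\end{equation}
Then $G(u)=W_\tau(x(0))-W_\tau(x(u))$ satisfies, with $C=C(R_0)$,
\begin{align}
G(\lambda)&\ge|x(\lambda)-x(0)|^2/\lambda-C\big(\eps+\sqrt{\eps\lambda}\big),\label{e:G1}\\
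G(\lambda)&\ge(1+e^{-\lambda})G(\lambda/2)-C\sqrt{\eps\lambda}.\label{e:G2}
\end{align}
\end{lemma}

We first use the lemma, and then prove it.

\begin{proof}[Proof of the first assertion in Theorem~\ref{t:zero}]
Use the clock $u\ge0$ defined by $T-t=\tau(u)=Te^{-2u/\gamma}$. Then
\[
dX_u=b_{\tau(u)}(X_u')\,du+dN_u,\qquad N_u=\sigma B_{T-\tau(u)}.
\]
The path $N$ is bounded, and $Z=X-N$ solves $\dot Z=-Z+O(1)$. So $X$ is almost surely bounded. It therefore suffices to fix $R_0$ with $\cM\subset B(0,R_0)$ and prove convergence on the event $\sup|X|+2\sup|N|+\sup r<R_0$.

Given a large time $u_0$, define
\[
x(u)=X_{u_0+u}-(N_{u_0+u}-N_{u_0}),\qquad\text{so that}\qquad\dot x(u)=b_{\tau(u_0+u)}(X_{u_0+u}').
\]
By Lemma~\ref{l:W}, $0\le\partial_\tau W_\tau\le C|\log\tau|$ on bounded sets. Apply~\eqref{e:conc} at $X'_{u_0+u}$, then replace this point by $x(u)$ and freeze the noise level. We find that for $0<\lambda\le1$ and any $\tau=\tau(u_1)$ with $u_1\in[u_0-\lambda,u_0]$, inequality~\eqref{e:approx} holds with
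\begin{equation}\label{e:eps}
\eps=C\sup_{0\le u\le\lambda}\big(r(\tau(u_0+u))+|N_{u_0+u}-N_{u_0}|\big)+C\lambda\tau|\log\tau|.
\end{equation}

\textbf{Step 1. The distance converges.}
By the H\"older continuity of $B$, almost surely $\eps\le C\tau(u_0)^{1/3}$ for all large $u_0$. From~\eqref{e:G1} and~\eqref{e:Wup},
\[
\dist(X_{u_0+\lambda},\cM)^2\le\dist(X_{u_0},\cM)^2+C\tau(u_0)^{1/6},\qquad0\le\lambda\le1.
\]
The errors decay geometrically over successive unit intervals, so $\dist(X_u,\cM)$ converges. Fix $a>0$. We will show that the limit is almost surely at most $a$.

\textbf{Step 2. A large increment followed by a quiet period.}
On $[3n,3n+2]$ all noise levels are comparable to $\bar\tau=\tau(3n)$. Let $\ell$ be $\bar\tau$ plus the supremum of $r(\tau(u))$ on this interval, and set
\[
R=\sqrt{\ell\,\bar\tau|\log\bar\tau|},\qquad\lambda_0=c_1R.
\]
The constant $c_1=c_1(a,R_0)\in(0,1)$ will be fixed in Step 3. As $n\to\infty$ we have $\bar\tau\le\ell=o(R)$ and $R=o(\bar\tau|\log\bar\tau|)$.

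Consider $\lfloor1/\lambda_0\rfloor$ consecutive intervals $[u_1,u_1+\lambda_0]$ in $[3n,3n+1]$. Call such an interval \emph{successful} if
\[
|N_{u_1+\lambda_0}-N_{u_1}-Re|\le\lambda_0,\qquad e=e(\tau(u_1),X_{u_1}),
\]
where $e$ is given by Lemma~\ref{l:cone} with $\theta=1/2$. The increment is Gaussian with variance comparable to $\bar\tau\lambda_0\le\lambda_0^2$. Hence the conditional probability of success is at least $c\,e^{-CR/\bar\tau}=\bar\tau^{o(1)}$. There are more than $\bar\tau^{-1/2}$ intervals, so for large $n$ one of them is successful with conditional probability at least $1/2$.

Let $[u_1,u_0]$ be the first successful interval. By the strong Markov property and Brownian scaling, there is a constant $K$ such that, with conditional probability at least $1/2$,
\begin{equation}\label{e:quiet}
\sup_{0\le u\le\lambda}|N_{u_0+u}-N_{u_0}|\le K\bar\tau(\lambda/\bar\tau)^{3/4}\qquad\text{for all }\lambda\in[\bar\tau,1].
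\end{equation}
So, given the past up to time $3n$, a success followed by~\eqref{e:quiet} has probability at least $1/4$. This event is determined by time $3n+2$. It therefore occurs for infinitely many $n$, almost surely.

\textbf{Step 3. The descent persists.}
Suppose that the limit in Step 1 exceeds $a$, and take a large $n$ for which the event in Step 2 occurs. Set $\tau=\tau(u_1)$ and $w=X_{u_1}$. By~\eqref{e:eps} and~\eqref{e:quiet}, inequality~\eqref{e:approx} holds on $[0,\lambda]$ with
\[
\eps=C\lambda(\ell/\lambda)^{1/4},\qquad\lambda_0\le\lambda\le1.
\]
Lemma~\ref{l:cone} gives $W_\tau(w)-W_\tau(w+Re)\ge aR/4-R^2$. The drift is bounded, so $|x(u)-w-Re|\le C(R_0)\lambda_0$ for $u\le\lambda_0$. Taking $y=w$ in~\eqref{e:approx}, we get
\[
2R\,\dot x(u)\cdot e\ge aR/4-C(R_0)\lambda_0-o(R),\qquad u\le\lambda_0.
\]
Fix $c_1$ so that the right side is at least $aR/8$ for large $n$. Then $|x(\lambda_0)-x(0)|\ge a\lambda_0/16$.

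Write $H(\lambda)=G(\lambda)/\lambda$. Inequalities~\eqref{e:G1} and~\eqref{e:G2} yield
\[
H(\lambda_0)\ge(a/16)^2-o(1),\qquad
H(\lambda)\ge\frac{1+e^{-\lambda}}2\,H(\lambda/2)-C(\ell/\lambda)^{1/8}.
\]
Iterate over $\lambda=2^j\lambda_0$ until reaching $\lambda_*\in(1/2,1]$. Each factor lies in $[e^{-\lambda/2},1]$, so their product is at least $e^{-1}$. The errors sum to $O((\ell/\lambda_0)^{1/8})=o(1)$. Hence, for large $n$, $G(\lambda_*)$ is bounded below by a positive constant depending only on $a$.

By~\eqref{e:Wup} and~\eqref{e:quiet}, the quantity $\dist(X_u,\cM)^2$ then drops by a fixed amount between $u_0$ and $u_0+\lambda_*$. This happens infinitely often, which contradicts Step 1. Since $a>0$ was arbitrary, the limit is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:flow}]
Let $y(u)$ solve $\dot y=b_\tau(y)$ with the \emph{terminal} condition $y(\lambda)=x(\lambda)$. Since $|b_\tau(y)|\le|y|+R_0$, this path stays in $B(0,6R_0)$, where $W_\tau$ is $C$-Lipschitz. Add~\eqref{e:approx} to~\eqref{e:conc} based at $y(u)$. This gives
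\[
\frac d{du}|x-y|^2\ge-2|x-y|^2-\eps.
\]
Integrating backward from $\lambda$, we obtain $|x-y|\le C\sqrt{\eps\lambda}$ on $[0,\lambda]$.

By~\eqref{e:id}, $\frac d{du}W_\tau(y)=-2|\dot y|^2$. Also $Db_\tau\ge-I$, so $\frac d{du}|\dot y|^2\ge-2|\dot y|^2$. Consequently,
\[
\int_0^\lambda|\dot y|^2\,du\ge\frac{|y(\lambda)-y(0)|^2}\lambda,\qquad
\int_{\lambda/2}^\lambda|\dot y|^2\,du\ge e^{-\lambda}\int_0^{\lambda/2}|\dot y|^2\,du.
\]
Replacing $y$ by $x$ at the times $0$, $\lambda/2$ and $\lambda$ proves~\eqref{e:G1} and~\eqref{e:G2}.
\end{proof}

\section{The smoothed distance: the proofs of Lemmas~\ref{l:W} and~\ref{l:cone}}\label{s:W}

\begin{proof}[Proof of Lemma~\ref{l:W}]
The identities~\eqref{e:id} follow by differentiating under the integral. The quantity $(W_\tau-Q_\tau)/(4\tau)$ is the relative entropy of $\pi_{\tau,x}$ with respect to $\rho_0$, and so is nonnegative. Clearly $Q_\tau\ge\dist(\cdot,\cM)^2$. It follows that $W_\tau$ is nondecreasing in $\tau$ and that $|\nabla W_\tau|\le2\sqrt{W_\tau}$, which gives the Lipschitz bound. The function $|x|^2-W_\tau(x)$ has gradient $2\zeta_\tau$ and Hessian $\Sigma_\tau/\tau\ge0$. Its convexity is~\eqref{e:conc}.

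For $x^*\in\Gamma(x)$ and $\eps>0$, restricting the integral to $B(x^*,\eps)$ gives
\[
W_\tau(x)\le(\dist(x,\cM)+\eps)^2-4\tau\log\rho_0(B(x^*,\eps)).
\]
This proves pointwise convergence, and Dini's theorem makes it locally uniform. Under the manifold hypothesis, $\rho_0(B(x^*,\eps))\ge c\eps^m$ for small $\eps$. Taking $\eps=\tau$ gives~\eqref{e:Wup}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cone}]
Fix unit vectors $e_1,\dots,e_J$, with $J\ge2$, such that every unit vector is within $\theta/2$ of one of them. For $w\notin\cM$, let $e(\tau,w)$ be the first $e_j$ for which the set
\[
\Big\{y\in\cM:\ \Big|\frac{y-w}{|y-w|}-e_j\Big|\le\frac\theta2\Big\}
\]
has $\pi_{\tau,w}$-measure at least $1/J$. For $w\in\cM$, put $e=e_1$. If $w$ and $z$ are as in the lemma, then $z\cdot(y-w)\ge a\theta|z|/2$ on this set. Therefore
\[
W_\tau(w)-W_\tau(w+z)+|z|^2=4\tau\log\int e^{z\cdot(y-w)/(2\tau)}\,\pi_{\tau,w}(dy)\ge a\theta|z|-4\tau\log J.
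\]
The first inequality follows with $N=8\theta^{-1}\log J$. The second follows from the first, since~\eqref{e:conc} gives $W_\tau(w)-W_\tau(w+z)\le2b_\tau(w+z)\cdot z+|z|^2$.
\end{proof}

\section{Confinement: the proof of Lemma~\ref{l:trap}}\label{s:trap}

\begin{proof}
Let $F(t,x)=\tau^2e^{V(z)}$, where $\tau=T-t$, and let $\hat{\mathcal L}=\gamma\hat s_\tau\cdot\nabla+(\gamma-1)\Delta$. Then
\[
(\partial_t+\hat{\mathcal L})F
=e^{V}\Big(\tau(z\cdot\nabla V-2)+\frac{\gamma}{2L}\,\hat b_\tau\cdot\nabla V+\frac{\gamma-1}{L^2}\big(\Delta V+|\nabla V|^2\big)\Big).
\]
Where $1\le V\le2|\log\tau|$ we have $|z|\le C|\log\tau|$. By~\eqref{e:inward} and the choice of $L$, the bracket there is at most $C\tau|\log\tau|-\gamma\eta/(4L)$, which is negative for small $\tau$. Where $V\le1$, the right side is bounded by a constant $C$.

Thus $F(t,X_t)+C\tau$ is a nonnegative supermartingale until $V(z)$ first reaches $2|\log\tau|$. At that moment $F=1$. The initial value is $O(\bar\tau)$, so this moment occurs before $T$ with probability $O(\bar\tau)$. Otherwise $|X_t-x_0|\le C\tau|\log\tau|$ up to the final time, and $X_t\to x_0$. The last claim holds because $X_{T-\bar\tau}$ lies in $B(x_0,\bar\tau)$ with positive probability.
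\end{proof}

\section{Critical points of the distance: the proof of Lemma~\ref{l:crit}}\label{s:crit}

\begin{proof}
\textbf{Step 1. Existence of $x_0$.}
Suppose that $x\notin\conv\Gamma(x)$ for every $x\notin\cM$. For each such $x$ there is a unit vector $v$ with $v\cdot(y-x)>0$ for all $y\in\Gamma(x)$. As $\Gamma$ is upper semicontinuous, the same vector works near $x$. A partition of unity gives a bounded smooth vector field on $\R^d\setminus\cM$ with this property. Along its flow, $\dist(\cdot,\cM)$ decreases at a rate that is bounded below on compact subsets of $\R^d\setminus\cM$.

Choose $\eps>0$ so that the nearest-point projection is defined and continuous on the set $\{\dist(\cdot,\cM)\le\eps\}$. Cut off the vector field inside this set so that it vanishes near $\cM$. After a long enough time, the flow maps a closed ball containing $\cM$ into this set, and it fixes $\cM$ pointwise. Composing with the projection retracts the ball onto $\cM$. This is impossible, because $H_m(\cM;\mathbb Z/2)\ne0$ and $m\ge1$.

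\textbf{Step 2. The values of the score near $x_0$.}
Translate so that $x_0=0$. Let $a=\dist(0,\cM)$ and
\[
\Phi(z)=\tfrac12\big(|z|^2+a^2-W_\tau(z)\big).
\]
This function is convex, $\nabla\Phi=\zeta_\tau$ and $\Phi(0)\le0$. Put $\eps=C\tau|\log\tau|$. For $|z|\le1$ and $y\in\Gamma(0)$, inequality~\eqref{e:Wup} gives $W_\tau(z)\le|z-y|^2+2\eps$, that is, $\Phi(z)\ge z\cdot y-\eps$. Taking convex combinations, $\Phi(z)\ge z\cdot q-\eps$.

The strictly convex function $\Phi(z)-q\cdot z+2\eps|z|^2/\ell^2$ is therefore nonpositive at $0$, and at least $\eps$ on the sphere $|z|=\ell$. Its unique minimizer $x'$ lies in $B(0,\ell)$ and depends continuously on the parameters. It satisfies $\zeta_\tau(x')-q=-4\eps x'/\ell^2$. Hence $|b_\tau(x')-q|\le\ell+4\eps/\ell$, which is~\eqref{e:attain}.
\end{proof}

\end{document}
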